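# One Bit per Round Suffices for Payoff-Based Learning in Every Monotone Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated continuous games in which a player never sees a payoff, only whether it is at least as high as in the previous round. This feedback is unchanged by increasing transformations of the utilities, which preserve equilibria but destroy monotonicity. We show that it nevertheless suffices in every monotone game. An uncoupled two-timescale rule finds an $\varepsilon$-Nash equilibrium on any product of compact convex sets in $\mathrm{poly}(D/\varepsilon)$ rounds, where $D$ is the total dimension and $\varepsilon$ is relative to the range of the payoffs. Payoffs need not be differentiable, or even continuous in the opponents' actions. On the slow timescale, each player learns a numerical utility scale from the ranking of its own past outcomes. When the pseudo-gradient is Lipschitz, we obtain a polynomial last-iterate rate on unbounded action spaces. For strongly monotone games with condition number $\kappa$, a second rule converges exponentially fast, reaching distance $\varepsilon$ in $\tilde O(D)\,\kappa^{O(\log\kappa)}\log(1/\varepsilon)$ rounds. For fixed $\kappa$, this is optimal up to a factor $\log D$.

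## 1 Introduction

Agents in a large system often cannot differentiate their objectives and must learn from the outcomes of play. The theory of payoff-based learning in monotone games treats each outcome as a number, which the agent multiplies by a random perturbation to estimate a gradient.

On unbounded action spaces these numbers are hard to control. The SPOG algorithm (Anonymous, n.d.) works with the residual $u_i(\tilde Z_n)-u_i(\tilde Z_{n-1})$ between consecutive payoffs. It controls the size of this residual through a growth assumption, expanding projections and a second timescale. It converges in monotone games, with a rate when the game is strongly monotone. We ask whether the size of the residual is needed at all, or whether its sign is enough.

The difficulty is that equilibrium is an ordinal notion, whereas monotonicity is a cardinal one. Replacing each $u_i$ by $\psi_i\circ u_i$, with $\psi_i$ strictly increasing, changes neither the equilibria nor the sign of any residual. It does multiply player $i$'s gradient by $\psi_i'(u_i(x))$. Monotonicity adds up terms belonging to different players, so it holds only at the right exchange rates between their utilities. Those rates are unobserved and vary with the action profile. Without smoothness, they cannot even be treated as locally constant.

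| Algorithm | Actions | Monotone | Smoothness needed | Feedback | Rate |
|---|---|---|---|---|---|
| Drusvyatskiy et al. (2022) | Compact | Strong | Yes | One payoff | $O(n^{-1/2})$, squared distance |
| Tatarenko and Kamgarpour (2024) | Compact | Strong | Yes | Two payoffs | $O(n^{-1})$, squared distance |
| SPOG | Unbounded | Mere | Yes | One payoff | No rate |
| SPOG | Unbounded | Strong | Yes | One payoff | $\tilde O(n^{-2/3})$, squared distance |
| **Theorem 4.1** | Any compact convex product | Mere | **No** | **One bit** | $n^{-\Omega(1)}$, exploitability |
| **Theorem 4.2** | Unbounded | Mere | Yes | **One bit** | $n^{-\Omega(1)}$, last-iterate residual |
| **Theorem 4.3** | Unbounded | Strong | Yes | **One bit** | $e^{-\Omega(n)}$, distance |

Table 1: Payoff-based learning in monotone games.

**Contributions, set against earlier work.**

1. We prove that every monotone game with locally bounded payoffs can be learned from polynomially many one-bit observations. To our knowledge, this is the first polynomial bound for the whole class under purely ordinal feedback, even for a centralized algorithm.
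2. Under the assumptions of SPOG, we prove a polynomial almost-sure rate for the realized actions in merely monotone games. No constant of the game is used for tuning.
3. In strongly monotone games, we obtain exponential convergence with nearly optimal dependence on dimension and no growth assumption. The proof controls sign dynamics through the discrete Hilbert transform.

These are complexity results. The players follow a common timetable, comparisons are exact, and the exponents and constants are far from practical.

## 2 Preliminaries

### 2.1 Monotone Games in Normal Form

There are $N$ players. Player $i$ chooses $x_i\in\mathbb R^{D_i}$ and has utility $u_i:\mathbb R^D\to\mathbb R$, where $D=\sum_iD_i$. The index $i$ always denotes a player and $j\in\{1,\dots,D\}$ a coordinate. We write $u^j$ for the utility of the owner of coordinate $j$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for its unit ball.

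**Definition 2.1 (Monotonicity).** The game is *$\mu$-monotone* if each $u_i$ is concave in $x_i$ and one can select supergradients $v_i(x)\in\partial_{x_i}u_i(x)$ such that $v=(v_i)_i$ satisfies
$$\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2\quad\text{for all }x,x'.\tag{MON}$$
It is *monotone* if this holds with $\mu=0$, and *strongly monotone* if it holds with $\mu>0$.

This includes all concave-convex zero-sum games and all games with a concave potential, smooth or not.

### 2.2 Solution Concepts

Let $\mathcal X_\star$ be the set of Nash equilibria. For a product $C=\prod_iC_i$ of compact convex sets and $x\in C$, define
$$\mathrm{Expl}_C(x)=\sum_i\max_{y_i\in C_i}\big[u_i(y_i,x_{-i})-u_i(x)\big],\qquad \mathrm{Gap}_C(x)=\max_{y\in C}\langle v(x),y-x\rangle .$$
If the *exploitability* $\mathrm{Expl}_C(x)$ is at most $\varepsilon$, then $x$ is an $\varepsilon$-Nash equilibrium on $C$.

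Each of our three theorems uses one of the following assumptions. The second is the standing assumption of SPOG.

**Assumption 1.** The game is monotone, $v$ and the $u_i$ are Borel, and the $u_i$ are bounded on bounded sets.

**Assumption 2.** The game is monotone, $v$ is $L$-Lipschitz, $\mathcal X_\star\ne\emptyset$, and $\|\nabla u_i(x)\|\le G(1+\|x\|)$ for all $i$ and $x$.

**Assumption 3.** The game is $\mu$-monotone with $\mu>0$, and $v$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

Under Assumption 2 or 3, $\mathcal X_\star=\{x:v(x)=0\}$. Under Assumption 3, this set is a single point $x^\star$.

### 2.3 Related Work

**Numerical feedback.** Rates from payoff values in strongly monotone games were established by Bravo et al. (2018), Drusvyatskiy et al. (2022), and Tatarenko and Kamgarpour (2024). Huang and Hu (2023) use residual estimates in games, and SPOG carries them to unbounded action spaces. The lower bounds of Shamir (2013) concern noisy observations, so they do not conflict with our exponential rate.

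**Ordinal feedback.** For one decision maker, comparisons suffice for smooth strongly convex optimization (Jamieson et al., 2012). Closest to our setting is Barakat (2026), who studies pairwise preferences in continuous games through player-wise normalized gradients and defines ordinal notions of regret and Nash residual. That framework uses differentiable payoffs. Krupa and Bemporad (2026) fit surrogate objectives to preference data. Liu et al. (2026) show that rankings of instantaneous utilities do not in general permit sublinear adversarial regret. Their positive results invert a noisy choice model to recover utility differences, which exact comparisons do not reveal.

**Sign dynamics.** On a box, the signs of $v$ form a linear optimization oracle, as in generalized fictitious play. That method converges for smooth monotone operators (Hough, 2026; see also Harks, 2026). With adversarial tie-breaking, however, its rate exponent degrades with dimension even in matrix games (Daskalakis and Pan, 2014).

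**Borrowed ideas.** Our slow timescale is an approachability argument in the sense of Blackwell (1956), with a look-ahead point as in Korpelevich (1976). Daskalakis et al. (2026) also use violations of monotonicity as separating information, in a centralized algorithm. Our best-response routine is a rank-based evolution strategy (Ollivier et al., 2017). The contracting sets in (4) follow Doikov and Nesterov (2023), and their analysis discretizes a Lyapunov argument of Hofbauer and Sandholm (2009). Summing monotonicity over time lags is the multiplier method of Zames and Falb (1968).

### 2.4 One-Bit Feedback

Let $\tilde Z_n$ be the profile played in round $n$. Player $i$ observes only
$$\mathbf 1\big[u_i(\tilde Z_n)\ge u_i(\tilde Z_{n-1})\big].\tag{BIT}$$
Playing $q'$ and then $q$ tells each player whether $u_i(q)\ge u_i(q')$. We call these two rounds a *comparison*. Each player needs to know only its own components of $q$ and $q'$. In particular, any two past profiles can be compared by replaying them.

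The players share a clock, the input parameters, and a numbering of players and coordinates. These fix a timetable in advance. Beyond that, a player's action depends only on its own bits and private randomness. Nobody observes another player's action, and no messages are encoded in play.

## 3 Learning a Utility Scale

Fix $C=\prod_iC_i$, a bound $\rho>0$ on its diameter, a point $c\in C$, and an integer $m\ge2$. Put
$$T=m^4,\qquad\delta=\frac{\rho}{m\sqrt D},\qquad\alpha=\frac{\rho}{\sqrt{DT}},\qquad\gamma=\frac{1-1/m}{N\log m}\in(0,1].$$
Let $U$ be the largest oscillation (supremum minus infimum) of any $u_i$ on $C+2\rho\mathbb B$. The players do not know $U$. We assume $U>0$, since otherwise there is nothing to prove.

Play is divided into $T$ epochs of $T$ steps. At step $t$ of epoch $k$, the players hold a *fast iterate* $Z_{k,t}\in C$. They draw $\xi$ uniformly from $[-1,1]^D$, each drawing its own coordinates. For $l=0,\dots,m$, the *probe* $q_j(k,t,l)$ is $Z_{k,t}+\delta\xi$ with $\xi_j$ replaced by $2l/m-1$. Write $q^-$ and $q^+$ for the probes with $l=0$ and $l=m$. With numerical feedback, one would use the estimate
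$$V_{k,t,j}=\frac{u^j(q^+)-u^j(q^-)}{2\delta}.\tag{1}$$

The players cannot observe (1). They can observe which earlier outcomes are crossed in passing from $q^-$ to $q^+$. Let $\mathcal A$ consist of all labels $a=(k',t',l)$ together with a null label. If $(k',t')$ is no later than $(k,t)$, put
$$\phi_{k,t,j}(a)=\mathbf 1\big[u^j(q^+)\ge u^j(q_j(a))\big]-\mathbf 1\big[u^j(q^-)\ge u^j(q_j(a))\big].\tag{2}$$
For later labels and the null label, put $\phi_{k,t,j}(a)=0$. The key observation is that some of the outcomes form the marks of a ruler.

**Lemma 3.1 (Hidden ruler).** *Under Assumption 1, on every run and for every $j$, there is a set $\mathcal M_j\subset\mathcal A$ with $|\mathcal M_j|\le m^2\sqrt D$ such that, for all $k,t$,*
$$\Big|V_{k,t,j}-\frac U{\rho m}\sum_{a\in\mathcal M_j}\phi_{k,t,j}(a)\Big|\le\frac{2U}{\rho m}.$$

The owner of $j$ does not know $\mathcal M_j$. It keeps a probability vector $\lambda_{k,j}$ on $\mathcal A$ as a provisional utility scale. After each epoch, it shifts weight toward the labels under which it would have had regret.

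**Algorithm 1: RULER$(C,\rho,m)$.** Start with uniform $\lambda_{1,j}$ and set $\beta=\rho^{-1}\sqrt{2\log|\mathcal A|/T}$. For $k=1,\dots,T$:

1. Set $Z_{k,1}=c$. For $t=1,\dots,T$, obtain all the values (2) by comparisons, and set
$$g_{k,t,j}=\sum_a\lambda_{k,j}(a)\phi_{k,t,j}(a),\qquad Z_{k,t+1}=\mathrm{Proj}_C(Z_{k,t}+\alpha g_{k,t}).$$
2. Set $X_k=\frac1T\sum_{t=1}^TZ_{k,t}$.
3. In turn, each player computes an approximate best response $Y_{k,i}\in C_i$ while the others play $X_{k,-i}$.
4. Set $X_k^+=X_k+\gamma(Y_k-X_k)$ and update
$$r_{k,j}(a)=\frac1T\sum_{t=1}^T\phi_{k,t,j}(a)\,(X^+_{k,j}-Z_{k,t,j}),\qquad\lambda_{k+1,j}(a)\propto\lambda_{k,j}(a)\,e^{\beta r_{k,j}(a)}.$$

In step 3, let $f=u_i(\cdot,X_{k,-i})$ and $w_1=c_i$. For $t=1,\dots,T$, player $i$ draws independent uniform $\xi,\xi'\in[-1,1]^{D_i}$. Let $\xi^{j,\pm}$ be $\xi$ with coordinate $j$ set to $\pm1$. The player computes
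$$h_{t,j}=\mathbf 1\big[f(w_t+\delta\xi^{j,+})\ge f(w_t+\delta\xi')\big]-\mathbf 1\big[f(w_t+\delta\xi^{j,-})\ge f(w_t+\delta\xi')\big]\tag{3}$$
and sets $w_{t+1}=\mathrm{Proj}_{C_i}(w_t+\alpha h_t)$. It takes for $Y_{k,i}$ the best of $w_1,\dots,w_T$, found by comparisons.

**An anytime rule for unbounded actions.** Put $A_0=0$. At stage $\ell=1,2,\dots$, define
$$R_\ell=\log(\ell+2),\qquad Q_\ell=[-R_\ell,R_\ell]^D,\qquad C_\ell=\Big(1-\frac1\ell\Big)A_{\ell-1}+\frac1\ell Q_\ell.\tag{4}$$
Run RULER on $C_\ell$ with $\rho_\ell=2\sqrt DR_\ell/\ell$ and $m=(\ell+1)^5$. Let $A_\ell$ be the average of the resulting $X_k$.

**Sign play with long memory.** For exponential convergence we use a different solver on boxes. Translate the box to $C=\prod_j[-r_j,r_j]$, with all $r_j>0$. For an integer $p\ge2$, put
$$\eta=2^{-p},\qquad\nu=\frac1{10p},\qquad M=2^{10p^2},\qquad\omega=1-\frac1M.$$
Define weights by $(1-\omega\zeta)^\nu=1-\sum_{k\ge1}b_k\zeta^k$. The binomial series gives $b_k\ge0$ and $\sum_kb_k=1-\eta$.

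Set $z_t=0$ for $t\le0$. For $t=1,\dots,M^4$, let
$$x_t=\sum_{k\ge1}b_kz_{t-k},\qquad z_{t,j}=\mathrm{Proj}_{[-r_j,r_j]}\big(x_{t,j}+2\eta r_js_{t,j}\big).\tag{SIGN}$$
Here $s_{t,j}=1$ if $u^j(x_t+\eta r_je_j)\ge u^j(x_t-\eta r_je_j)$, and $s_{t,j}=-1$ otherwise. The output is the average of $z_1,\dots,z_{M^4}$.

The next procedure adapts the sides of the box, which keeps $p$ independent of $D$.

**Algorithm 2: HALVE$(c,R,\kappa)$.** Put $K=\lceil16\kappa^2\rceil$, $p=\lceil4\log_2(12800K^3\kappa^5)\rceil$, and $r^{(1)}_j=R/\sqrt D$. For $k=1,\dots,K$:

1. Run SIGN on the box with center $c$ and half-widths $r^{(k)}$. Call the output $y_k$.
2. For each $j$, test the values $\sigma=2^lR/\sqrt D$ with $0\le l\le\lceil\log_2(4\kappa^2\sqrt D)\rceil$. Let $\sigma_{k,j}$ be the smallest for which $u^j(y_k)\ge u^j(y_k\pm\sigma e_j)$ for both signs, or the largest if none qualifies.
3. Set $r^{(k+1)}=r^{(k)}+\sigma_k$.

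Output $\frac1K\sum_ky_k$.

## 4 Results and Analysis

All proofs are given in full in the appendices.

### 4.1 Statement of Main Results

The main result has no smoothness parameter.

**Theorem 4.1.** *Under Assumption 1, RULER uses $O(Dm^{17})$ rounds of feedback (BIT), plays only within distance $\rho/m$ of $C$, and satisfies*
$$\frac1T\sum_{k=1}^T\mathbb E\,\mathrm{Expl}_C(X_k)=O\Big(ND^{3/2}\,U\,\frac{(\log m)^{3/2}}m\Big).$$
*The implied constants are absolute. Thus $\mathrm{poly}(D/\varepsilon)$ rounds make the left side at most $\varepsilon U$.*

*Remark.* If the players agree on a uniformly random $k$, then $X_k$ has expected exploitability at most $\varepsilon U$. Without shared randomness, they can cycle through $X_1,\dots,X_T$ and obtain the same guarantee on average over time.

With a Lipschitz pseudo-gradient, the guarantee extends to every realized action, including probes and replays.

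**Theorem 4.2.** *Under Assumption 2, the anytime rule (4) satisfies, almost surely,*
$$\|v(\tilde Z_n)\|=\tilde O(n^{-1/86}).$$
*If $\mathcal X_\star$ is bounded, then also $\mathrm{dist}(\tilde Z_n,\mathcal X_\star)\to0$ almost surely.*

**Theorem 4.3.** *Suppose Assumption 3 holds and $\|x^\star\|\le R$. Start from $c=0$ and repeat HALVE, each time replacing $c$ by the output and halving the radius. There is an absolute constant $c_0$ such that, for all $0<\varepsilon\le R/2$,*
$$\|\tilde Z_n-x^\star\|\le\varepsilon\quad\text{whenever}\quad n\ge(2\kappa)^{c_0\log(2\kappa)}\,D\log(2D)\,\log(R/\varepsilon).$$

*Remark.* Order $D\log(R/\varepsilon)$ rounds are necessary. Take one player with $u(x)=-\frac12\|x-x^\star\|^2$ and $x^\star$ uniform in $R\mathbb B$. Given the rule's randomness, $\tilde Z_n$ takes at most $2^n$ values. It is therefore within $\varepsilon$ of $x^\star$ with probability at most $2^n(\varepsilon/R)^D$.

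All three rules are invariant under strictly increasing transformations of the utilities. It is therefore enough that the players' preferences have *some* representation satisfying the relevant assumption, in which the error is then measured.

### 4.2 Fast-Timescale Analysis

We first control a single epoch.

**Lemma 4.4.** *Under Assumption 1, conditionally on $X_k$, the expected payoff of $Y_{k,i}$ against $X_{k,-i}$ is within $(D+4)U/m$ of the best payoff available in $C_i$.*

Define the regret of epoch $k$ against its look-ahead point, in true utility units, by
$$\mathcal R_k=\frac1T\sum_t\langle V_{k,t},X_k^+-Z_{k,t}\rangle.$$

**Proposition 4.5.** *Under Assumption 1,*
$$\mathbb E\,\mathrm{Expl}_C(X_k)\le N\log m\,\Big(\mathbb E\mathcal R_k+\frac{2\sqrt D\,U}m\Big)+\frac{(D+5)NU}m.$$

*Sketch of proof.* Monotonicity bounds $\langle v(y),y-X_k\rangle$ by the regret against $y$, which is affine in $y$. We integrate along the $N$ segments from $X_k$ to the unilateral best responses. The left sides give the exploitability, and the right sides combine into the regret against the single point $X_k^+$. □

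### 4.3 Slow-Timescale Analysis

The players thus need small true regret against only one point per epoch. They can locate that point by comparisons, so they can train their scales against it.

**Proposition 4.6.** *Under Assumption 1, on every run,*
$$\frac1T\sum_k\mathcal R_k\le\frac Um\Big(3D+D^{3/2}\sqrt{2\log|\mathcal A|}\Big).$$

*Sketch of proof.* The fast iterate has small regret under the provisional scale. Exponential weights transfer this bound to every label, on average over epochs. By Lemma 3.1, the true regret is close to a nonnegative combination of the labels' regrets. □

The scales need not converge to the true utilities, which are in general not identifiable.

### 4.4 Analysis Across All Timescales

**Proposition 4.7.** *If the game is monotone and $v$ is $L$-Lipschitz, the output $\bar z$ of SIGN on a box $C$ with center $c$ and half-widths $r$ satisfies*
$$\mathrm{Gap}_C(\bar z)\le32\cdot2^{-p/4}\,\|r\|\,\big(L\|r\|+\|v(c)\|\big).$$

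*Sketch of proof.* We sum (MON) over all pairs of times, with weight $b_k$ at lag $k$. The result pairs each gradient coordinate with its own sign, plus a perturbation close to $\nu$ times the Hilbert transform of the sign sequence. Since $\nu$ is a small multiple of $1/p$, the perturbation is large only on a $2^{-p}$ fraction of the steps. At the other steps it cannot reverse the sign, so the unknown magnitude of the gradient does no harm. □

## 5 Examples

We report no numerical experiments. Two variations on the test games of SPOG show the scope of the results.

### 5.1 Strongly Monotone Example

Let $u_1=-x_1^2/2-x_1x_2$ and $u_2=-x_2^2/2+x_1x_2$, so that $\kappa=\sqrt2$. Replace $u_i$ by $\psi_i(u_i+f_i(x_{-i}))$, with $f_i$ arbitrary and $\psi_i$ strictly increasing. The new payoffs may be discontinuous and grow arbitrarily fast. HALVE uses only comparisons in which the opponents stay fixed, so its trajectory is unchanged and converges exponentially.

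### 5.2 Merely Monotone Example

For $u_1=x_1x_2=-u_2$, the normalized field $(\operatorname{sign}x_2,-\operatorname{sign}x_1)$ violates (MON) at the points $(2,1)$ and $(1,-1)$. Normalizing gradients therefore loses monotonicity even in this game. Now add $-|x_1-x_2|+f_i(x_{-i})$ to each $u_i$, with $f_i$ bounded and Borel. The pseudo-gradient becomes discontinuous, but Theorem 4.1 still applies.

## 6 Discussion

Monotonicity must hold in some numerical representation of the players' preferences, but the players need not know that representation or observe a single value of it. Comparisons with past outcomes give them enough information to reach approximate equilibrium in polynomially many rounds.

Several questions remain open. Theorem 4.1 averages over epochs, and we have no last-iterate version for nonsmooth games. When there are several equilibria, Theorem 4.2 does not give convergence to a single one, as SPOG does with numerical payoffs. We do not know whether $\kappa^{O(\log\kappa)}$ can be replaced by a polynomial under Assumption 3. Finally, RULER compares outcomes across different actions of the opponents, and we do not know whether nonsmooth games require this.

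## References

Anonymous. Simultaneously perturbed optimistic gradient methods for payoff-based learning in games. Manuscript under review, n.d.

R. Bañuelos and M. Kwaśnicki. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal*, 168(3), 2019.

A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C. Daskalakis, G. Farina, and B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.

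N. Doikov and Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Mathematical Programming*, 198, 2023.

D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *CDC*, 2022.

T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144, 2009.

M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

Y. Huang and J. Hu. Zeroth-order learning in continuous games via residual pseudogradient estimates. arXiv:2301.02279, 2023.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12, 1976.

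P. Krupa and A. Bemporad. Learning generalized Nash equilibria from pairwise preferences. arXiv:2603.17015, 2026.

M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.

Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *JMLR*, 18, 2017.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

T. Tatarenko and M. Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. *ECC*, 2024.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

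## A Standard Tools

We use three published facts. The first two hold for every input sequence.

**Fact A.1 (Zinkevich, 2003).** *On a closed convex set of diameter at most $\rho$, let $z_{t+1}=\mathrm{Proj}(z_t+\alpha g_t)$, where $\|g_t\|^2\le D$ and $\alpha=\rho/\sqrt{DT}$. Then $\sum_{t\le\tau}\langle g_t,y-z_t\rangle\le\rho\sqrt{DT}$ for every $y$ in the set and every $\tau\le T$.*

**Fact A.2 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *For rewards $r_1,\dots,r_T\in[-\rho,\rho]^{\mathcal A}$, exponential weights with the rate $\beta$ of Algorithm 1 satisfy*
$$\max_a\sum_kr_k(a)\le\sum_k\langle\lambda_k,r_k\rangle+\rho\sqrt{2T\log|\mathcal A|}.$$

**Fact A.3 (Bañuelos and Kwaśnicki, 2019).** *For $2\le p<\infty$, convolution with $(1/k)_{k\ne0}$ has norm $\pi\cot(\pi/2p)\le2p$ on $\ell^p(\mathbb Z)$.*

The bound $2p$ also holds for the kernel $(\omega^{|k|}/k)_{k\neq0}$ with $0<\omega<1$. Indeed, $\omega^{|k|}$ is the $k$th Fourier coefficient of the Poisson kernel, a probability density. The damped operator is thus an average of conjugates of the undamped one by modulations, which are isometries of complex $\ell^p$.

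**Lemma A.4.** *Let the game be monotone with $L$-Lipschitz $v$, let $\operatorname{diam}C\le\rho$, and let $0<s\le1$. For $x\in C$, and for $z_1,\dots,z_T\in C$ with average $\bar z$,*
$$\mathrm{Gap}_C(x)\le\frac{\mathrm{Expl}_C(x)}s+\frac{Ls\rho^2}2,\qquad\mathrm{Gap}_C(\bar z)\le\frac1{sT}\sum_t\mathrm{Gap}_C(z_t)+Ls\rho^2.$$

*Proof.* Let $y\in C$. By moving to $x_i+s(y_i-x_i)$, player $i$ gains at least $s\langle v_i(x),y_i-x_i\rangle-\frac12Ls^2\|y_i-x_i\|^2$. Summing over $i$ gives the first bound.

For the second, put $y'=\bar z+s(y-\bar z)$. Lipschitz continuity and (MON) give
$$s\langle v(\bar z),y-\bar z\rangle-Ls^2\rho^2\le\langle v(y'),y'-\bar z\rangle\le\frac1T\sum_t\langle v(z_t),y'-z_t\rangle.\qquad\square$$

## B Properties of the Comparison Estimates

Let $g\ne0$ be a supergradient of $u_i(\cdot,x_{-i})$ at a profile $x\in C+\rho\mathbb B$. Moving $x_i$ a distance $\rho$ in the direction $-g$ lowers $u_i$ by at least $\rho\|g\|$. Hence
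$$\|g\|\le U/\rho.\tag{5}$$
So each utility is $(U/\rho)$-Lipschitz in its owner's action on $C+\rho\mathbb B$. All probes lie within $\delta\sqrt D=\rho/m$ of $C$.

### B.1 Proof of Lemma 3.1

Put $\theta=2U/(m^2\sqrt D)$. Starting at the infimum of $u^j$ on $C+2\rho\mathbb B$, divide its range into half-open cells of width $\theta$. At most $U/\theta+1\le m^2\sqrt D$ cells are needed. For each cell containing some value $u^j(q_j(a))$, put the earliest such label $a$ in $\mathcal M_j$.

Fix $(k,t)$. Exchanging $q^+$ and $q^-$ changes the signs of both (1) and (2), so assume $u^j(q^-)\le u^j(q^+)$. Suppose the closed interval between these two values meets $J$ cells. Its length lies between $(J-2)\theta$ and $J\theta$.

By (5), consecutive probes of step $(k,t)$ differ in utility by at most $(U/\rho)(2\delta/m)=\theta$. They cannot skip a cell. Each of the $J$ cells therefore received its mark no later than step $(k,t)$.

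It follows that $\sum_{a\in\mathcal M_j}\phi_{k,t,j}(a)$ counts all marks with value in $(u^j(q^-),u^j(q^+)]$. This count lies between $J-2$ and $J$. Consequently,
$$\Big|u^j(q^+)-u^j(q^-)-\theta\sum_{a\in\mathcal M_j}\phi_{k,t,j}(a)\Big|\le2\theta.$$
Divide by $2\delta$ and use $\theta/(2\delta)=U/(\rho m)$. □

### B.2 Proof of Lemma 4.4

Let $y$ maximize $f$ on $C_i$. Call $w\in C_i$ *bad* if $f(y)-f(w)>4U/m$. We claim that at a bad point the vector (3) satisfies
$$\langle\mathbb Eh,y-w\rangle\ge\delta.\tag{6}$$

Put $F=f(w+\delta\xi)$, $F'=f(w+\delta\xi')$ and $\theta=2U/m$. By (5), these independent, identically distributed variables lie in an interval of length $\theta$ strictly below $f(y)$. A level set of a concave function below its supremum has measure zero. So their distribution function $\Phi$ is continuous.

The function $P(w')=\mathbb E\,\Phi(f(w'+\delta\xi))$ averages a continuous function over a cube. It is therefore $C^1$, and differentiating the limits of integration gives $\mathbb Eh=2\delta\nabla P(w)$. Also $P(w)=1/2$.

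By (5), $f(y+\delta\xi)\ge F+\theta$. For an integer $J\ge1$, concavity gives $f(w+(y-w)/J+\delta\xi)\ge F+\theta/J$. Hence
$$P\Big(w+\frac{y-w}J\Big)\ge\Pr[F'-F\le\theta/J]=\frac12+\frac12\Pr\big[|F-F'|\le\theta/J\big]\ge\frac12+\frac1{2J}.$$
For the last step, split the interval into $J$ equal parts. Two independent samples fall in the same part with probability at least $1/J$. Letting $J\to\infty$ proves (6).

Let $I_t$ indicate that $w_1,\dots,w_t$ are all bad. Fact A.1 gives $\sum_{t\le T}I_t\langle h_t,y-w_t\rangle\le\rho\sqrt{DT}$. Since $I_t$ is determined before $h_t$ is drawn, (6) yields
$$\Pr[I_T=1]\le\frac{\rho\sqrt{DT}}{\delta T}=\frac Dm.$$
The loss is at most $U$ on this event and at most $4U/m$ otherwise. □

## C Derivation of the Regret and Gap Inequalities

### C.1 Proof of Proposition 4.5

Suppress the index $k$, and put $\bar v(z)=\mathbb E\,v(z+\delta\xi)$. A concave function on a line is the integral of any selection of its supergradients. So $V_t$ has conditional mean $\bar v(Z_t)$ given the past. By (5), $\|V_t\|^2\le DU^2/\rho^2$.

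For $z\in C$ and any $y$, (MON) gives
$$\langle v(y),y-z-\delta\xi\rangle\le\langle v(z+\delta\xi),y-z-\delta\xi\rangle.$$
We have $\mathbb E\xi=0$ and $|\langle v(z+\delta\xi),\delta\xi\rangle|\le\sqrt N\,U/m\le\sqrt D\,U/m$. Integrating over $\xi$ and averaging over $z=Z_1,\dots,Z_T$ therefore gives
$$\langle v(y),y-X\rangle\le\Gamma(y):=\frac1T\sum_t\langle\bar v(Z_t),y-Z_t\rangle+\frac{\sqrt D\,U}m\quad\text{for all }y.\tag{7}$$

Let $y^{i,s}=(X_i+s(Y_i-X_i),X_{-i})$. Use (5) for $s\le1/m$ and (7) for larger $s$:
$$u_i(Y_i,X_{-i})-u_i(X)=\int_0^1\langle v(y^{i,s}),y^{i,s}-X\rangle\frac{ds}s\le\frac Um+\int_{1/m}^1\Gamma(y^{i,s})\frac{ds}s.$$
The measure $ds/s$ on these $N$ segments has total mass $N\log m$ and barycenter $X^+$. Since $\Gamma$ is affine,
$$\sum_i\big[u_i(Y_i,X_{-i})-u_i(X)\big]\le\frac{NU}m+N\log m\;\Gamma(X^+).\tag{8}$$

The errors $\zeta_t=\bar v(Z_t)-V_t$ are martingale differences, so $\mathbb E\langle\zeta_t,c-Z_t\rangle=0$. Their orthogonality gives
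$$\mathbb E\Big\langle\frac1T\sum_t\zeta_t,\,X^+-c\Big\rangle\le\rho\cdot\frac{\sqrt D\,U}{\rho\sqrt T}\le\frac{\sqrt D\,U}m.$$
Thus $\mathbb E\Gamma(X^+)\le\mathbb E\mathcal R_k+2\sqrt D\,U/m$. Combine this with (8) and Lemma 4.4. □

### C.2 Proof of Proposition 4.6

Since $X_k^+\in C$ and $|g_{k,t,j}|\le1$, Fact A.1 gives, for every epoch,
$$\sum_j\langle\lambda_{k,j},r_{k,j}\rangle=\frac1T\sum_t\langle g_{k,t},X_k^+-Z_{k,t}\rangle\le\frac{\rho\sqrt D}{m^2}.$$
Put $W_j=\max_a\frac1T\sum_kr_{k,j}(a)$. The null label ensures $W_j\ge0$. Apply Fact A.2 to each coordinate and sum:
$$\sum_jW_j\le\frac\rho{m^2}\Big(\sqrt D+D\sqrt{2\log|\mathcal A|}\Big).$$
These inequalities hold on every run, so it does not matter that $\mathcal M_j$ depends on the whole run. By Lemma 3.1 and $\|X_k^+-Z_{k,t}\|_1\le\rho\sqrt D$,
$$\frac1T\sum_k\mathcal R_k\le\frac U{\rho m}\sum_j|\mathcal M_j|W_j+\frac{2U\sqrt D}m\le\frac Um\Big(D+D^{3/2}\sqrt{2\log|\mathcal A|}+2\sqrt D\Big).\qquad\square$$

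### C.3 Proof of Proposition 4.7

Take $c=0$. In this proof write $T=M^4$ and $B=\|v(0)\|+L\|r\|$, which bounds $\|v\|$ on $C$.

**Step 1: the filter.** For the analysis, extend the sequence by $z_t=\sum_kb_kz_{t-k}$ for $t>T$. All $x_t$ and $z_t$ lie in $C$, because $C$ is convex and contains $0$. Put $d_t=(z_t-x_t)/\eta$ for $1\le t\le T$, and $d_t=0$ otherwise. Then $|d_{t,j}|\le2r_j$.

Let $S$ be the shift $(Sz)_t=z_{t-1}$. In the commutative convolution algebra $\ell^1(\mathbb Z)$, define
$$\Delta=(I-\omega S)^\nu,\qquad\Delta^*=(I-\omega S^{-1})^\nu,\qquad H=\sum_{k\ge1}\frac{\omega^k}k(S^k-S^{-k}).$$
We have $\Delta z=\eta d$, so $z=\eta\Delta^{-1}d$ is summable. Expanding logarithms gives $\Delta^*\Delta^{-1}=e^{\nu H}$.

Put $h=(e^{\nu H}-I)d$. By Fact A.3, $\|e^{\nu H}-I\|_{\ell^p\to\ell^p}\le e^{1/5}-1<1/4$. Hence, for every $j$,
$$\sum_{t\in\mathbb Z}|h_{t,j}/r_j|^p\le T2^{-p}=T\eta.\tag{9}$$

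**Step 2: monotonicity.** Put $w_{t,j}=0$ if $|z_{t,j}|=r_j$ and $v_j(z_t)z_{t,j}>0$. Otherwise put $w_{t,j}=v_j(z_t)$. Then
$$\|w_t\|\le B,\qquad\mathrm{Gap}_C(z_t)\le2\sum_jr_j|w_{t,j}|.\tag{10}$$
The vector $v(z_t)-w_t$ is an outward normal to $C$ at $z_t$. Together with (MON), this gives $\langle w_t-w_{t'},z_t-z_{t'}\rangle\le0$ for all $t,t'$. Therefore
$$0\ge\sum_{t\in\mathbb Z}\sum_{k\ge1}b_k\langle w_t-w_{t-k},z_t-z_{t-k}\rangle=\sum_{t\in\mathbb Z}\big\langle w_t,((\Delta+\Delta^*-2\eta I)z)_t\big\rangle.$$
The sums converge absolutely, since $w$ is bounded and $z$ is summable. Dividing by $\eta$ gives
$$\sum_{t\in\mathbb Z}\langle w_t,\,2d_t-2z_t+h_t\rangle\le0.\tag{11}$$

**Step 3: the terms with $1\le t\le T$.** Put $\epsilon_{t,j}=\max\{0,-s_{t,j}v_j(z_t)\}$. By the mean value theorem, $s_{t,j}v_j\ge0$ at some point within $\eta r_j$ of $x_t$. So $\epsilon_{t,j}\le|v_j(z_t)-v_j(x_t)|+L\eta r_j$. Since $\|z_t-x_t\|\le2\eta\|r\|$,
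$$\sum_jr_j\epsilon_{t,j}\le3L\eta\|r\|^2.\tag{12}$$

We claim that $w_{t,j}d_{t,j}\ge2r_j(|w_{t,j}|-2\epsilon_{t,j})$. There are three cases.

- If $w_{t,j}=0$, the claim is immediate.
- If $s_{t,j}w_{t,j}>0$, the step was not clipped, since clipping would have made $w_{t,j}$ zero. Hence $d_{t,j}=2r_js_{t,j}$.
- If $s_{t,j}w_{t,j}<0$, then $|w_{t,j}|=\epsilon_{t,j}$, and $|d_{t,j}|\le2r_j$ suffices.

Using $|z_{t,j}|\le r_j$ and the inequality $|a|\le1+|a|^{p/2}$, we obtain
$$w_{t,j}(2d_{t,j}-2z_{t,j}+h_{t,j})\ge r_j|w_{t,j}|-8r_j\epsilon_{t,j}-r_j|w_{t,j}|\,|h_{t,j}/r_j|^{p/2}.\tag{13}$$
By Cauchy–Schwarz, (9) and (10),
$$\sum_{t=1}^T\sum_jr_j|w_{t,j}|\,|h_{t,j}/r_j|^{p/2}\le TB\|r\|\sqrt\eta.\tag{14}$$

**Step 4: the remaining terms.** The $k$th coefficients of $\Delta$ and $\Delta^{-1}$ are at most $\omega^k$ in absolute value. So the coefficient of $\Delta^*\Delta^{-1}$ at lag $k$ is at most $\omega^{|k|}/(1-\omega^2)\le M\omega^{|k|}$ in absolute value. For $t\notin[1,T]$ we have $d_t=0$, and therefore
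$$2\|z_t\|+\|h_t\|\le2\|r\|(2+M)\sum_{t'=1}^T\omega^{|t-t'|}.$$
The sum of $\omega^{|t-t'|}$ over $t\notin[1,T]$ and $t'\in[1,T]$ is at most $2M^2$. These times thus contribute at most $8M^3B\|r\|\le TB\|r\|\sqrt\eta$ in absolute value to (11).

**Step 5: conclusion.** Combining Step 4 with (11)–(14),
$$\frac1T\sum_{t=1}^T\sum_jr_j|w_{t,j}|\le24L\eta\|r\|^2+2B\|r\|\sqrt\eta\le14B\|r\|\sqrt\eta.$$
The last inequality uses $\sqrt\eta\le1/2$ and $L\|r\|\le B$. By (10), the average of $\mathrm{Gap}_C(z_t)$ is at most $28B\|r\|\sqrt\eta$. Apply the second bound of Lemma A.4 with $\rho=2\|r\|$ and $s=\eta^{1/4}$. □

## D Convergence Proofs

### D.1 Proof of Theorem 4.1

There are $T^2=m^8$ steps, each using at most $2D|\mathcal A|=O(Dm^9)$ comparisons. The best responses use $O(DT^2)$ more. This gives the number of rounds. For the error bound, average Proposition 4.5 over $k$, apply Proposition 4.6, and use $\log|\mathcal A|=O(\log m)$. □

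### D.2 Proof of Theorem 4.2

Constants in this proof may depend on the game.

**Error of one stage.** Put $\epsilon_\ell=\mathrm{Gap}_{C_\ell}(A_\ell)\ge0$. By induction, $C_\ell\subset Q_\ell$. The growth condition then shows that the oscillation $U$ at stage $\ell$ is $O(\log^2\ell/\ell)$.

Let $\bar{\mathcal E}_\ell$ be the average exploitability of the $X_k$ in that stage. Theorem 4.1 gives $\mathbb E\bar{\mathcal E}_\ell=O(\ell^{-6}\log^{7/2}\ell)$. The two bounds of Lemma A.4, with $s=\ell^{-2}$ and $s=\ell^{-1}$ respectively, give
$$\epsilon_\ell\le\ell^3\bar{\mathcal E}_\ell+2L\rho_\ell^2/\ell.$$
Hence $\mathbb E[\ell^2\epsilon_\ell]=O(\ell^{-1}\log^{7/2}\ell)$. The series $\sum_{\ell\ge2}\ell^2\epsilon_\ell/\log^5\ell$ has finite expectation, so almost surely
$$\sum_{l\le\ell}l^2\epsilon_l=O(\log^5\ell).\tag{15}$$

**Progress between stages.** By (4),
$$\epsilon_\ell=\Big(1-\frac1\ell\Big)\langle v(A_\ell),A_{\ell-1}-A_\ell\rangle+\frac1\ell\mathrm{Gap}_{Q_\ell}(A_\ell).$$
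Also $A_\ell-A_{\ell-1}=(y-A_{\ell-1})/\ell$ for some $y\in Q_\ell$. By (MON),
$$\langle v(A_\ell),A_\ell-A_{\ell-1}\rangle\le\langle v(A_{\ell-1}),A_\ell-A_{\ell-1}\rangle\le\frac1\ell\mathrm{Gap}_{Q_\ell}(A_{\ell-1}).$$
Together these give
$$\mathrm{Gap}_{Q_\ell}(A_\ell)\le\Big(1-\frac1\ell\Big)\mathrm{Gap}_{Q_\ell}(A_{\ell-1})+\ell\epsilon_\ell.\tag{16}$$

Fix $x^\star\in\mathcal X_\star$ and put $R_\star=\|x^\star\|_\infty$. Since $\langle v(x),x-x^\star\rangle\le0$,
$$\mathrm{Gap}_{Q_\ell}(x)=R_\ell\|v(x)\|_1-\langle v(x),x\rangle\ge(R_\ell-R_\star)\|v(x)\|_1.$$
Once $R_\ell\ge R_\star+1$, define $E_\ell=\mathrm{Gap}_{Q_\ell}(A_\ell)/(R_\ell-R_\star)$, so that $E_\ell\ge\|v(A_\ell)\|_1$. At all later stages,
$$\mathrm{Gap}_{Q_\ell}(A_{\ell-1})=\mathrm{Gap}_{Q_{\ell-1}}(A_{\ell-1})+(R_\ell-R_{\ell-1})\|v(A_{\ell-1})\|_1\le(R_\ell-R_\star)E_{\ell-1}.$$
So (16) gives $\ell E_\ell\le(\ell-1)E_{\ell-1}+\ell^2\epsilon_\ell$. By (15), $E_\ell=O(\log^5\ell/\ell)$ almost surely.

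Every profile played in stage $\ell$ is within $2\rho_\ell$ of $A_\ell$, so its residual obeys the same bound. The first $\ell$ stages take $O(\ell^{86})$ rounds. This proves the rate.

**Distance to equilibrium.** Suppose $\mathcal X_\star$ is bounded and $v(z_n)\to0$, but $\mathrm{dist}(z_n,\mathcal X_\star)\ge\varepsilon>0$ for all $n$. Choose $t_n\in(0,1]$ so that $w_n=x^\star+t_n(z_n-x^\star)$ is at distance exactly $\varepsilon$ from $\mathcal X_\star$. These points are bounded. For any $y$, (MON) gives
$$\langle v(y),y-w_n\rangle\le t_n\langle v(z_n),y-z_n\rangle\le\|v(z_n)\|\big(\|y-x^\star\|+\|w_n-x^\star\|\big)\to0.$$
A limit point $w$ therefore satisfies $\langle v(y),y-w\rangle\le0$ for all $y$. Taking $y=w+sv(w)$ and letting $s\downarrow0$ gives $v(w)=0$. This contradicts $\mathrm{dist}(w,\mathcal X_\star)=\varepsilon$. □

### D.3 Proof of Theorem 4.3

Consider one call of HALVE. Translate so that $c=0$, and suppose $\|x^\star\|\le R$. Put $\Sigma_k=\sum_{l\le k}\|y_l-x^\star\|^2$. We prove by induction on $k\le K$ that
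$$\Sigma_k\le4\kappa^2R^2,\qquad\sigma_{k,j}\ge|v_j(y_k)|/L,\qquad\|\sigma_k\|\le9\kappa^2R.\tag{17}$$

Assume (17) for all smaller indices. For $l\le k$ we then have $\|r^{(l)}\|\le10K\kappa^2R$. Also $\|v(0)\|\le LR$. By Proposition 4.7 and the choice of $p$, the gap of $y_l$ on its box is at most
$$6400\cdot2^{-p/4}K^2\kappa^4LR^2\le\frac{\mu R^2}{2K}.$$
Test this gap at the projection of $x^\star$ onto the box. With strong monotonicity, this gives
$$\mu\|y_l-x^\star\|^2\le\langle v(y_l),x^\star-y_l\rangle\le\frac{\mu R^2}{2K}+\sum_{j:\,r_j^{(l)}<|x_j^\star|}|v_j(y_l)|\,|x_j^\star|.\tag{18}$$

For each $j$ that occurs in these sums, the indices $l\le k$ at which it occurs form an initial segment $1,\dots,l_j$. By the induction hypothesis,
$$\sum_{l<l_j}|v_j(y_l)|\le L\,r_j^{(l_j)}\le L|x_j^\star|.$$
The last occurrences contribute
$$\sum_j|v_j(y_{l_j})|\,|x_j^\star|\le R\Big(\sum_{l\le k}\|v(y_l)\|^2\Big)^{1/2}\le LR\sqrt{\Sigma_k}.$$
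Summing (18) over $l\le k$ yields $\Sigma_k\le R^2/2+\kappa R^2+\kappa R\sqrt{\Sigma_k}$. Since $\kappa R\sqrt{\Sigma_k}\le(\kappa^2R^2+\Sigma_k)/2$, we get $\Sigma_k\le(1+\kappa)^2R^2$. This proves the first part of (17).

Next, smoothness and strong concavity along coordinate $j$ give
$$\sigma|v_j(y_k)|-\frac{L\sigma^2}2\le\max_\pm u^j(y_k\pm\sigma e_j)-u^j(y_k)\le\sigma|v_j(y_k)|-\frac{\mu\sigma^2}2.$$
The test in step 2 therefore fails if $\sigma<2|v_j(y_k)|/L$ and succeeds if $\sigma\ge2|v_j(y_k)|/\mu$. Since $\|v(y_k)\|/\mu\le2\kappa^2R$, the largest grid value succeeds. Hence
$$\frac{2|v_j(y_k)|}L\le\sigma_{k,j}\le\frac R{\sqrt D}+\frac{4|v_j(y_k)|}\mu.$$
This gives the other two parts of (17) and completes the induction.

By convexity, the output has squared distance at most $\Sigma_K/K\le R^2/4$ from $x^\star$. So the hypothesis of the next call holds with radius $R/2$.

Every profile played during a call of radius $R$ is within $O(\kappa^4R)$ of $x^\star$. Since $p=O(\log2\kappa)$, each call takes
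$$O\Big(KD\big(2^{40p^2}+\log(2\kappa D)\big)\Big)\le(2\kappa)^{O(\log2\kappa)}D\log(2D)$$
rounds. After $\log_2(R/\varepsilon)+O(\log2\kappa)$ calls, all further play is within $\varepsilon$ of $x^\star$. Enlarging $c_0$ absorbs the additive term. □
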